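# How Far Is It from the ELBO to Maximum Likelihood? The Sharp Sample Size of Variational Autoencoders for Nonlinear Mixed-Effects Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The VAE-NLME algorithm of Rohleff and Schropp fits nonlinear mixed-effects (NLME) models by importance sampling. Its proposal is a $t$ distribution with $\nu$ degrees of freedom, placed by an encoder that is trained on the evidence lower bound (ELBO). With $K$ samples per individual, it is known to approach the maximum likelihood estimator locally up to $O(1/K)$. This paper determines how far that bound can be improved in the oral one-compartment model on which it was tested. First, with $3n$ observations per individual and a well-trained encoder, the error has the exact order $\min\{1,n^{(\nu+3)/2}/K\}$. Second, for every true parameter, the algorithm is locally consistent if and only if $K/n^{(\nu+3)/2}\to\infty$. For the published choice $\nu=5$, this means $K\gg n^4$. Third, if the encoder is discarded and the samples come from the prior, any $K\to\infty$ suffices. Finally, the exponent of the trade-off between the ELBO gap and the required sample size is determined over all Gaussian encoders.

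**Keywords:** Variational Autoencoder, Importance Sampling, Lower Bounds, Stochastic Approximation, Nonlinear Mixed-Effects Modeling, Flip-Flop Kinetics

## 1 Introduction

Variational autoencoders (VAEs) offer a fast way to fit the NLME models of pharmacometrics, but their objective is the ELBO. To recover the likelihood, Rohleff and Schropp [12] use the encoder as a proposal and weight $K$ samples per individual. Their Theorem 3 bounds the local distance to the maximum likelihood estimator by a multiple of $1/K$, with a constant that depends on moments of the weights. They illustrate this with $K=10$ and $\nu=5$ in the one-compartment model with first-order absorption, and conclude that a more accurate encoder needs fewer samples.

Two questions remain. First, how large must $K$ be when the encoder is trained well? Second, does training on the ELBO reduce this number at all?

The answers come from a symmetry of their model. Exchanging the absorption and elimination rates, and rescaling the volume, leaves the concentration curve unchanged. This is called flip-flop [10]. With $n$ replicates per sampling time, a typical individual posterior therefore has two modes of width $n^{-1/2}$, and the ELBO places the encoder on one of them. A $t$ sample travels far enough to reach the other mode with probability of order $n^{-\nu/2}$. It must then hit a region of volume $n^{-3/2}$. This suggests the critical sample size

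$$K_\star=n^{(\nu+3)/2}.$$

Rare hits alone do not prove a lower bound, because stochastic approximation averages over infinitely many iterations. The proof has to show that self-normalization turns them into a bias, and that the biases of different individuals do not cancel. Section 4 states the resulting four theorems, Section 5 outlines their proofs, and Section 6 evaluates the effect in closed form.

*Related work.* Sample sizes for a single importance sampling estimate are studied in [1, 5]. Such bounds do not decide the present question: the prior proposal has a chi-square divergence of order $n^{3/2}$, yet Theorem 3 needs only $K\to\infty$. For concentrating posteriors with one mode, Laplace proposals are robust and prior proposals deteriorate [13]. Effective sample sizes for prior and multi-modal Laplace proposals are analyzed in [9]. Importance-weighted variational estimators are consistent as the number of individuals and $K$ grow, if the model of one individual is fixed [6]. Their weights can collapse in high dimension [8], whereas the latent dimension here is three. Three known phenomena underlie the example: the ELBO seeks modes [3, Section 10.1], hard assignment in mixtures is inconsistent [4], and a population model can be identifiable although its individual parameters are not [11]. The contributions here are the matching bounds for the algorithm, its consistency threshold, the separation from the prior proposal, and the trade-off exponent.

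## 2 Background

### 2.1 The NLME Model

Let $z=(z_a,z_e,z_V)=(\log k_a,\log k_e,\log V)$. The concentration after a dose $D>0$ is

$$f_0(t,z)=\frac{Dk_a}{V}\int_0^t e^{-k_au-k_e(t-u)}\,du=\frac{Dk_a}{V(k_a-k_e)}\big(e^{-k_et}-e^{-k_at}\big).$$

This is the model of [12, Section 6.1], used here without the weight covariate. The theory of [12] requires a bounded model, so let $f=\operatorname{sat}\circ f_0$. Here $\operatorname{sat}$ is smooth and bounded on $[0,\infty)$, with $c(1+u)^{-2}\le\operatorname{sat}'(u)\le C$. It may be the identity on an arbitrarily long interval. Throughout, $c$ and $C$ are positive constants that may change between occurrences.

Fix $\tau>0$ and put $F(z)=(f(j\tau,z))_{j=1}^3$. Each of $N$ individuals is observed $n$ times at each of these three times,

$$x_{ijl}=F_j(z_i^\circ)+\sigma\varepsilon_{ijl},\qquad z_i^\circ\sim\mathcal N(m,\Omega),\qquad\varepsilon_{ijl}\sim\mathcal N(0,1),$$

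with all random variables independent. As in [12], $\Omega=\operatorname{diag}(\omega_a^2,\omega_e^2,\omega_V^2)$. The population parameter is $\theta=(m,\Omega,\sigma^2)\in\Theta=\mathbb R^3\times\mathbb R_{>0}^4$, and $\varphi_\theta$ denotes the prior density.

Let $y_i\in\mathbb R^3$ contain the three replicate means, and let $v_i=(3n)^{-1}\sum_{j,l}(x_{ijl}-y_{ij})^2$. The posterior density of individual $i$ is

$$p_i=\frac{\ell_i\varphi_\theta}{Z_i},\qquad \ell_i(z)=\exp\Big(-\frac{n\|F(z)-y_i\|^2}{2\sigma^2}\Big),\qquad Z_i=\int\ell_i\varphi_\theta .$$

With $\bar v=N^{-1}\sum_iv_i$, the marginal log-likelihood satisfies

$$\frac{\mathcal{LL}(\theta)}N=\text{const}-\frac{3n}2\Big(\log\sigma^2+\frac{\bar v}{\sigma^2}\Big)+\frac1N\sum_i\log\big(n^{3/2}Z_i\big).\tag{2.1}$$

### 2.2 The Symmetry and the ELBO

The linear map

$$Tz=(z_e,\ z_a,\ z_V+z_e-z_a)$$

satisfies $T^2=I$, $|\det T|=1$ and $F\circ T=F$. A point is *regular* if $z_a\ne z_e$. No prior is invariant under $T$, because

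$$(T\Omega T^\top)_{13}=\omega_e^2\neq0 .\tag{2.2}$$

An encoder output is a Gaussian $q=\mathcal N(\mu,LL^\top)$. Its individual ELBO is $\log p(x_i;\theta)-\Delta(q)$, where $\Delta(q)=D_{KL}(q\|p_i)$ is its *gap*. The mirror image $Tq$ is again Gaussian, and

$$\Delta(Tq)-\Delta(q)=\mathbb E_q\big[\log\varphi_\theta(z)-\log\varphi_\theta(Tz)\big].\tag{2.3}$$

## 3 The VAE-NLME Algorithm

For this model, the M-step of [12, Algorithm 1] uses only the population averages of the seven statistics

$$S_i(z)=\Big(H(z),\ v_i+\tfrac13\|F(z)-y_i\|^2\Big),\qquad H(z)=(z_a,z_e,z_V,z_a^2,z_e^2,z_V^2).$$

Starting from $\theta^{(0)}=\mathcal M(s^{(0)})$, with $\mathcal M$ as in step 3, iteration $k$ reads as follows.

1. **Simulation step.** The encoder provides $q_i=\mathcal N(\mu_i,L_iL_i^\top)$. Fresh independent samples $z_{i1},\dots,z_{iK}$ are drawn from
$$r_i(z)\propto\big(1+\|L_i^{-1}(z-\mu_i)\|^2/\nu\big)^{-(\nu+3)/2}.$$

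2. **Stochastic approximation.** With $w_i=p_i/r_i$ at $\theta^{(k-1)}$,
$$\widehat S_{K,i}=\frac{\sum_jw_i(z_{ij})S_i(z_{ij})}{\sum_jw_i(z_{ij})},\qquad s^{(k)}=s^{(k-1)}+\gamma_k\Big(\frac1N\sum_i\widehat S_{K,i}-s^{(k-1)}\Big).$$

3. **Maximization step.** Set $\theta^{(k)}=\mathcal M(s^{(k)})$, where $\mathcal M(s)=\big((s_j)_{j\le3},(s_{3+j}-s_j^2)_{j\le3},s_7\big)$.

The map $\mathcal M$ is a diffeomorphism from an open convex set onto $\Theta$. For $N\ge2$, the iterates stay in that set almost surely.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1 (Data).** The data are generated with an arbitrary $\theta_0\in\Theta$. The estimator $\theta_{\rm ML}$ maximizes $\mathcal{LL}$ over a fixed compact box $\Theta_0\subset\Theta$ with $\theta_0$ in its interior.

**Assumption 2 (Algorithm).** It holds that $\nu>4$, $\gamma_k\in(0,1]$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

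**Assumption 3 (Trained encoder).** Every encoder output $q$ has the following properties at the current $\theta$.

(i) *Accuracy.* For a fixed $\Delta_0<\infty$,
$$\min\{\Delta(q),\Delta(Tq)\}\le\inf_{q'\text{ Gaussian}}\Delta(q')+\Delta_0 .$$

(ii) *Orientation.* It holds that $\mathbb E_q[G_\theta(z)-G_\theta(Tz)]\ge0$, for one fixed choice among
$$G_\theta=\log\varphi_\theta\qquad\text{and}\qquad G_\theta(z)=z_a-z_e .$$

By (2.3), an exact ELBO maximizer satisfies Assumption 3 with the first choice. The second choice describes an encoder that follows the conventional branch $k_a\ge k_e$. Part (i) permits persistent amortization and optimization gaps. The iterates are not assumed to be stable.

Write

$$\operatorname{Err}(\theta)=\limsup_{k\to\infty}\|\theta^{(k)}-\theta\|,\qquad\mathcal E_{\mathcal U}=\{\theta^{(k)}\in\mathcal U\text{ infinitely often}\}.$$

In Theorems 1–3, $\mathcal U$ is a sufficiently small fixed neighborhood of $\theta_0$, and "almost surely" refers to the algorithm, given the data.

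### 4.2 The Exact Error and the Consistency Threshold

The first theorem fixes the cohort and increases the number of replicates.

**Theorem 1 (Exact order of the error).** *Let Assumptions 1–3 hold. For almost every data array and every sufficiently large $N$, there are $c,C,n_0$, independent of $n$ and $K$, such that the following holds for $n\ge n_0$.*

(i) *Lower bound. For every $K\ge1$ and every initial value, almost surely,*
$$\operatorname{Err}(\theta_{\rm ML})\ge c\,\min\{1,K_\star/K\}.$$

(ii) *Upper bound. For $K\ge CK_\star$, almost surely on $\mathcal E_{\mathcal U}$,*
$$\operatorname{Err}(\theta_{\rm ML})\le C\,K_\star/K .$$

Thus the rate $1/K$ in [12, Theorem 3(iii)] cannot be improved, and its best constant is of order $n^{(\nu+3)/2}$, even for an exactly trained encoder.

The second theorem lets the cohort grow as well.

**Theorem 2 (Consistency threshold).** *Let Assumptions 1–3 hold, let $n\to\infty$, let $N=N_n\to\infty$ at any rate, and let $K=K_n$. Then $\theta_{\rm ML}\to\theta_0$ in probability, and the following holds.*

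(i) *If $K/K_\star$ is bounded, there is $c>0$ such that, with probability tending to one over the data, $\operatorname{Err}(\theta_0)\ge c$ almost surely for every initial value.*

(ii) *If $K/K_\star\to\infty$, then for every $\epsilon>0$, with probability tending to one over the data, $\operatorname{Err}(\theta_0)\le\epsilon$ almost surely on $\mathcal E_{\mathcal U}$.*

Part (i) also holds along subsequences. Hence $K/K_\star\to\infty$ is necessary and sufficient.

### 4.3 The Cost of Training on the ELBO

**Theorem 3 (No encoder).** *Let Assumptions 1 and 2 hold, and replace every proposal $r_i$ by the current prior $\varphi_{\theta^{(k-1)}}$. Then the conclusion of Theorem 2(ii) holds whenever $n,N,K\to\infty$, with no relation between their rates.*

**Remark 1.** The upper bounds are not vacuous. For a run started in $\mathcal U$, each of them holds with a probability that tends to one as $\sum\gamma_k^2\to0$, for fixed data and $K$ (Lemma 7).

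The last theorem concerns one simulation step and does not use Assumption 3.

**Theorem 4 (ELBO gap versus sample size).** *Fix $\nu>4$, $\theta\in\Theta$ and an individual with $y_i\to F(z^\circ)$ as $n\to\infty$, where $z^\circ$ is regular. Let $\lambda,\kappa\ge0$, $K=\lceil n^\kappa\rceil$ and*

$$\kappa(\lambda)=\frac{\nu+3}2-\min\{\lambda,1\}.$$

(i) *If $\kappa<\kappa(\lambda)$, all Gaussian outputs $q=q_n$ with $\Delta(q)\le(\lambda+o(1))\log n$ satisfy*
$$\mathbb E\widehat S_{K,i}-\mathbb E_qS_i\to0,\qquad\liminf_n\big\|\mathbb E\widehat S_{K,i}-\mathbb E_{p_i}S_i\big\|>0 .$$

(ii) *If $\kappa>\kappa(\lambda)$, there are Gaussian outputs with $\Delta(q)\le\lambda\log n+O(1)$ and $\mathbb E\widehat S_{K,i}-\mathbb E_{p_i}S_i\to0$.*

### 4.4 Discussion

#### 4.4.1 The role of the encoder

Below the threshold of Theorem 4, weighting asymptotically returns the variational statistics that it was meant to correct. For a permitted gap $\Delta=\lambda\log n$ with $\lambda\le1$, the best encoder needs $K=K_\star e^{-\Delta}n^{o(1)}$ samples. On this scale, every nat gained in the ELBO multiplies the required sample size by $e$.

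#### 4.4.2 Scope

The theorems of [12] concern a fixed dataset and are not contradicted. The lower bounds hold at every $\theta_0$, but they are asymptotic. Their constants can be very small if the populations of $k_a$ and $k_e$ are far apart, so they do not imply a visible error on the theophylline data.

Assumption 3(ii) is used only for lower bounds. It excludes, for example, an encoder that draws its mode with the posterior probabilities and thus solves the sampling problem itself. Mixture proposals that cover both modes are also outside the lower bounds.

## 5 Proof Strategy

Steps 1 and 2 treat one individual, whose index is omitted. Step 3 averages over the population, and Step 4 passes to the iterates. The Appendix contains all proofs.

### 5.1 Preliminaries: The Decoder and the Weights

> **Preliminaries.** *Idea.* The decoder can be inverted up to $T$, and the mean of a weighted statistic is an integral against one density.
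> *Uses.* The model and the form of the weights.
> *Provides.* Bounds that hold for every $K$.

**Lemma 1 (The decoder).** *The equality $F(z)=F(z')$ holds exactly when $z'\in\{z,Tz\}$. Moreover,*

$$\|DF(z)\|\le Ce^{C\|z\|},\qquad\log|\det DF(z)|\ge\log|z_a-z_e|-Ce^{\|z\|}.$$

*For $\hat z$ in a small neighborhood of a regular point and $d(z)=\operatorname{dist}(z,\{\hat z,T\hat z\})$,*

$$c\min\{1,d(z)\}\le\|F(z)-F(\hat z)\|\le C\,d(z)\qquad\text{for all }z.\tag{5.1}$$

Let $z_1,\dots,z_K$ be independent samples from a positive density $r$, and let $w=p/r$. By exchangeability, the self-normalized average of a function $g$ has mean $\int g\hat p$, where

$$\hat p(z)=p(z)\,\mathbb E\Big[\frac K{w(z)+\sum_{j=2}^Kw(z_j)}\Big].\tag{5.2}$$

This is the usual density of an importance-resampled point, see, e.g., [7].

**Lemma 2 (The resampling density).**

(i) *It holds that $pK/(K+w)\le\hat p\le Kr$.*

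(ii) *If $r(w\ge a)\ge\epsilon$ with $a,\epsilon>0$, then $\hat p\le K(1-\epsilon)^{K-1}r+2p/(a\epsilon)$.*

(iii) *For the $t$ proposal built from $q$, $\hat p\le C(r+e^{4\Delta(q)}p)$, where $C$ depends only on $\nu$.*

### 5.2 Step 1: The Posterior and the Encoder

> **Step 1.** *Idea.* Both modes keep positive mass, but a Gaussian with a small gap covers only one.
> *Uses.* Lemma 1.
> *Provides.* The location and scale of the proposal.

A *regular sequence* consists of $n\to\infty$, $\theta_n\to\theta\in\Theta$ and $y_n\to F(z^\circ)$ with $z^\circ$ regular. By Lemma 1, for large $n$ there is $\hat z_n\to z^\circ$ with $F(\hat z_n)=y_n$. The points $\hat z_n$ and $T\hat z_n$ are called the *modes*, and $d(z)$ is the distance to them. Constants in Steps 1 and 2 may depend on the sequence.

**Lemma 3 (The posterior).** *Along a regular sequence,*

$$n^{3/2}Z\to(2\pi\sigma^2)^{3/2}\,\frac{\varphi_\theta(z^\circ)+\varphi_\theta(Tz^\circ)}{|\det DF(z^\circ)|},\qquad p(z)\le Cn^{3/2}\varphi_{\theta_n}(z)e^{-cn\min\{1,d(z)\}^2}.\tag{5.3}$$

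*Under $p$, the pair $(z,\ n\|F(z)-y_n\|^2/\sigma_n^2)$ converges in distribution and with all moments to an independent pair. The first limit takes the values $z^\circ,Tz^\circ$ with probabilities proportional to $\varphi_\theta$. The second has the $\chi_3^2$ distribution.*

**Lemma 4 (The encoder).** *Along a regular sequence, the following holds for large $n$.*

(i) *If $\Delta=\Delta(q)=o(n)$, then $\|L\|+d(\mu)\le C\sqrt{(1+\Delta)/n}$ and $\det L\ge cn^{-3/2}e^{-\Delta}$.*

(ii) *For $\lambda\in[0,1]$, every Gaussian with mean $\hat z_n$ and principal standard deviations $n^{-1/2}$, $n^{-(1+\lambda)/2}$, $n^{-(1+\lambda)/2}$ has gap at most $\lambda\log n+C$.*

*In particular, outputs satisfying Assumption 3(i) have bounded gap.*

### 5.3 Step 2: The Bias of One Individual

> **Step 2.** *Idea.* The unnormalized weight of the uncovered mode has the correct mean. Its normalized share is concave in that weight, so fluctuations reduce it.
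> *Uses.* Lemma 2 and Step 1.
> *Provides.* The size and direction of the bias for every $K$.

A *test function* is a continuous $g$ with $|g(z)|\le C(1+\|z\|^2)$. Put $\delta=\min\{1,K_\star/K\}$.

**Proposition 1 (Bias with an encoder).** *Consider a regular sequence, Gaussian outputs with bounded gap, and arbitrary $K=K_n$. Every subsequence has a further subsequence along which $\mu\to z^+\in\{z^\circ,Tz^\circ\}$ and, with $z^-=Tz^+$ and some $c_\star\in(0,\infty)$,*

$$\frac1\delta\int g\,(\hat p-p)\ \to\ c_\star\big(g(z^+)-g(z^-)\big)\qquad\text{for all test functions }g.\tag{5.4}$$

*If $K=o(K_\star)$, then $\int g\hat p\to g(z^+)$. Under Assumption 3(ii), $G_\theta(z^+)\ge G_\theta(z^-)$.*

**Proposition 2 (Bias with the prior).** *Along a regular sequence with $r=\varphi_{\theta_n}$ and $K\to\infty$, it holds that $\int g(\hat p-p)\to0$ for all test functions $g$.*

Both propositions cover the residual statistic, since $\|F-y_n\|^2=\|F\|^2-2y_n^\top F+\|y_n\|^2$.

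### 5.4 Step 3: Averaging over the Population

> **Step 3.** *Idea.* All individual biases increase the same statistic $G_\theta$, so they cannot cancel. An integrable bound controls the individuals for whom Step 1 is not yet accurate.
> *Uses.* Steps 1 and 2.
> *Provides.* The drift of the algorithm for arbitrary growth of $N$.

From here on, $s$ is identified with $\theta=\mathcal M(s)$. The recursion is

$$s^{(k)}=s^{(k-1)}+\gamma_k\big(\mathcal F_{N,n}(s^{(k-1)})+b_k+\xi_k\big),$$

$$\mathcal F_{N,n}(s)=\frac1N\sum_i\int S_ip_i-s,\qquad b_k=\frac1N\sum_i\int S_i(\hat p_i-p_i),$$

where $\xi_k$ has conditional mean zero. Both choices of $G_\theta$ are affine in $H$. Write $G_\theta[u]$ for the linear part applied to the first six coordinates of $u\in\mathbb R^7$.

**Lemma 5 (An integrable bound).** *Let $\varepsilon=\sqrt n\,(y-F(z^\circ))$, so that the law of $(z^\circ,\varepsilon)$ does not depend on $n$. There is an integrable function $B(z^\circ,\varepsilon)$ such that*

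$$\big|\log(n^{3/2}Z)\big|+\int\|z\|^2(p+q+\hat p)\le B$$

*for all $n$, $K$, $\theta\in\Theta_0$ and all $q$ satisfying Assumption 3(i). The bound on $\hat p$ also holds for the prior proposal.*

With expectations over $z^\circ\sim\varphi_{\theta_0}$, define

$$\bar H_\theta(z)=\frac{\varphi_\theta(z)H(z)+\varphi_\theta(Tz)H(Tz)}{\varphi_\theta(z)+\varphi_\theta(Tz)},\qquad\mathcal F(s)=\big(\mathbb E\bar H_\theta(z^\circ),\sigma_0^2\big)-s,$$

$$\Lambda(m,\Omega)=\mathbb E\log\big(\varphi_\theta(z^\circ)+\varphi_\theta(Tz^\circ)\big).$$

**Lemma 6 (The limit problem).** *The unique maximizer of $\Lambda$ is $(m_0,\Omega_0)$. The field $\mathcal F$ is $C^1$ and vanishes at $s_0=\mathcal M^{-1}(\theta_0)$. For a suitable inner product, $\langle u,D\mathcal F(s_0)u\rangle<0$ for all $u\ne0$.*

This inner product is used for the statistics below. Distances in $s$ and in $\theta$ are equivalent on $\Theta_0$.

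**Proposition 3 (The population drift).** *Let $n,N\to\infty$. The following statements hold uniformly over $\theta\in\Theta_0$ and the outputs permitted by Assumption 3.*

(i) *In probability, $\mathcal F_{N,n}\to\mathcal F$ and $\theta_{\rm ML}\to\theta_0$.*

(ii) *In probability, $b_k\to0$ if $K/K_\star\to\infty$, or if the prior proposal is used and $K\to\infty$.*

(iii) *If $K/K_\star$ is bounded, there are $c>0$ and a ball around $s_0$ on which $G_{\theta_0}[b_k]\ge c$, with probability tending to one.*

### 5.5 Step 4: Escape and Capture

> **Step 4.** *Idea.* A drift in a fixed direction expels the iterates from a ball, and an inward drift retains them.
> *Uses.* The step sizes and Lemma 5.
> *Provides.* Both bounds on the error.

**Lemma 7 (Escape and capture).** *Fix the data and $K$. Let $\mathcal B\subset\mathcal M^{-1}(\Theta_0)$ be a closed ball with center $s^*$ and radius $\rho$, and let $D_k=\mathcal F_{N,n}(s^{(k-1)})+b_k$.*

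(i) *If a fixed linear functional of $D_k$ is at least $c>0$ whenever $s^{(k-1)}\in\mathcal B$, then almost surely $s^{(k)}\notin\mathcal B$ infinitely often.*

(ii) *Let $0<a\le1$ and $0\le b\le a\rho/4$. Suppose that, whenever $s=s^{(k-1)}\in\mathcal B$,*
$$\langle s-s^*,D_k\rangle\le-a\|s-s^*\|^2+b\|s-s^*\|.$$
*Then $\limsup_k\|s^{(k)}-s^*\|\le b/a$ almost surely on the event that $\|s^{(k)}-s^*\|\le\rho/2$ infinitely often. If $\|s^{(0)}-s^*\|\le\rho/2$, the probability of this bound tends to one as $\sum\gamma_k^2\to0$.*

## 6 An Explicit Example

The effect can be computed exactly when the typical absorption and elimination rates agree. Let $m_{0,a}=m_{0,e}$ and $\Omega_0=\omega^2I$. Let the encoder maximize the ELBO, and let $K=o(K_\star)$.

By Proposition 1 and Lemma 5, the drift at each fixed $\theta$ converges in probability to $(\mathbb EH(z^+),\sigma_0^2)-s$ as $n,N\to\infty$. Here $z^+$ is the point of $\{z^\circ,Tz^\circ\}$ with the larger value of $\varphi_\theta$.

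Put $\eta=z^\circ-m_0$ and $U=\eta_a-\eta_e$, and consider any $\theta$ with $m=m_0$ and $\omega_a=\omega_e$. The selection then takes the smaller of $|\eta_V|$ and $|\eta_V-U|$. It commutes with $\eta\mapsto-\eta$, so the means are preserved. It leaves $\eta_a^2+\eta_e^2$ unchanged and is independent of $\eta_a+\eta_e$, so both rate variances remain $\omega^2$.

For standard normal $X,Y$ with correlation $\varrho$, it holds that $\mathbb E(XY)_+=(\sqrt{1-\varrho^2}+\varrho\arccos(-\varrho))/\pi$. The variables $U$ and $2\eta_V-U$ have variances $2\omega^2$ and $6\omega^2$ and correlation $-1/\sqrt3$. Hence

$$\mathbb E\min\{\eta_V^2,(\eta_V-U)^2\}=\omega^2-\mathbb E\big(U(2\eta_V-U)\big)_+=\omega^2\Big(1-\frac2\pi\big(\sqrt2-\arctan\sqrt2\big)\Big)\approx0.708\,\omega^2 .$$

In the limit, one full step from the true parameter therefore lands on a fixed point that underestimates the variance of $\log V$ by 29%. This percentage does not depend on $\omega$, $\sigma_0$ or $\nu$. For $\nu=5$, it is the same for $K=10$ and for $K=n^{3.9}$.

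## 7 Conclusion

In the oral one-compartment model, the local error of VAE-NLME with a trained encoder has the exact order $\min\{1,n^{(\nu+3)/2}/K\}$. More observations per individual make the weighting harder, because they narrow the encoder around one of two modes. The estimation problem itself does not impose this cost, since the same recursion with the prior proposal is locally consistent for any $K\to\infty$. A guarantee that is uniform in $n$ therefore requires a change of the proposal or of its training objective. Maximizing the ELBO more accurately cannot provide it.

## A Appendix

### A.1 Preliminaries: The Decoder and the Weights

**Proof of Lemma 1.** Put $a=e^{-k_a\tau}$, $b=e^{-k_e\tau}$ and $A=f_0(\tau,z)$. The three concentrations are

$$A\,(1,\ a+b,\ a^2+ab+b^2).$$

They determine $A$, $a+b$ and $ab$. Hence they determine the unordered pair $\{k_a,k_e\}$, and then $V$ for either order. This proves the first assertion. The inversion is continuous, so $F(z_j)\to F(z)$ implies $\operatorname{dist}(z_j,\{z,Tz\})\to0$.

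Differentiating the integral for $f_0$ gives the bound on $DF$. The chain rule through $(a,b,A)$ gives

$$|\det DF(z)|=\tau^2k_ak_e\,ab\,A^3\,|a-b|\prod_{j=1}^3\operatorname{sat}'\big(f_0(j\tau,z)\big).$$

The mean value theorem gives $|a-b|\ge|z_a-z_e|\exp(-Ce^{\|z\|})$. Every other factor is at least $\exp(-Ce^{\|z\|})$, which proves the determinant bound.

By the inverse function theorem, $F$ is bi-Lipschitz on small balls around a regular $z^\circ$ and around $Tz^\circ$. Outside these balls, $F$ stays away from $F(z^\circ)$ by the continuity of the inversion. Since $F$ is bounded, (5.1) follows. ∎

**Proof of Lemma 2.** (i) For the lower bound, apply Jensen's inequality to (5.2), using $\mathbb Ew(z_j)=1$. For the upper bound, drop the sum.

(ii) The number of $j\ge2$ with $w(z_j)\ge a$ dominates $M\sim\operatorname{Bin}(K-1,\epsilon)$. Splitting at $M=0$ gives

$$\hat p\le K(1-\epsilon)^{K-1}r+\frac pa\,\mathbb E\frac{2K}{M+1},\qquad\mathbb E\frac1{M+1}\le\frac1{K\epsilon}.$$

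(iii) Since $\mathbb E_q(\log(p/q))_+\le1$, it holds that $\mathbb E_q(\log(q/p))_+\le\Delta+1$. By Markov's inequality, the events $p/q\ge e^{-4(\Delta+1)}$ and $r/q\le4$ each have $q$-probability at least $3/4$. Moreover, $r\ge c_0q$ with $c_0>0$ depending only on $\nu$. Apply (ii) with $a=e^{-4(\Delta+1)}/4$ and $\epsilon=c_0/2$, and use $K\epsilon(1-\epsilon)^{K-1}\le1$. ∎

### A.2 Step 1: The Posterior and the Encoder

**Proof of Lemma 3.** By (5.1), $\ell\le\exp(-cn\min\{1,d\}^2)$. The region outside two fixed small balls around the modes therefore contributes an exponentially small amount to every integral in question.

In the first ball, substitute $z=\hat z_n+u/\sqrt n$. Then $\ell\to\exp(-\|DF(z^\circ)u\|^2/2\sigma^2)$, with the majorant $e^{-c\|u\|^2}$. The second ball is treated in the same way, and $|\det DF(Tz^\circ)|=|\det DF(z^\circ)|$. Dominated convergence gives all assertions. The limits are independent because $\|DF\,u\|^2/\sigma^2$ has the $\chi^2_3$ distribution at both modes. ∎

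**Proof of Lemma 4.** By Lemma 3,

$$\Delta(q)=\frac n{2\sigma_n^2}\mathbb E_q\|F-y_n\|^2-\mathbb E_q\log\varphi_{\theta_n}-\log(n^{3/2}\det L)+O(1).\tag{A.1}$$

The upper bound in (5.1) gives (ii).

For (i), put $l=\|L\|$ and $\rho=l+d(\mu)$. Project $q$ on its longest axis. The probability of falling within $l/4$ of either projected mode is at most $1/\sqrt{2\pi}$. Thus $d(z)\ge l/4$ with probability at least $1/2$. If $d(\mu)>6l$, Markov's inequality also gives $d(z)\ge d(\mu)/2$ with probability at least $2/3$. In both cases, $\mathbb E_q\min\{1,d\}^2\ge c\min\{1,\rho\}^2$. Hence (A.1) and (5.1) imply

$$cn\min\{1,\rho\}^2+cl^2-\log(n^{3/2}\det L)\le\Delta+C .$$

This proves the bound on $\det L$.

Now use $\det L\le l^3$. If $\rho\ge1$, the left side is at least $cn-\frac32\log n-C$, which contradicts $\Delta=o(n)$. Therefore $cn\rho^2-3\log(\sqrt n\rho)\le\Delta+C$, and so $n\rho^2\le C(1+\Delta)$.

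Under Assumption 3(i), one of $q,Tq$ has bounded gap by (ii) with $\lambda=0$. It has bounded moments by (i). By (2.3), the other has bounded gap too. ∎

### A.3 Step 2: The Bias of One Individual

**Proof of Proposition 1.** By Lemma 4, all singular values of $L$ are of order $n^{-1/2}$, and $\mu$ is within $Cn^{-1/2}$ of a mode $z_n^+$. Put $z_n^-=Tz_n^+$, and pass to a subsequence with $z_n^\pm\to z^\pm$. The assertion about $G_\theta$ follows by taking the limit in Assumption 3(ii).

Uniformly in $z$,

$$r(z)\asymp n^{3/2}\big(1+n\|z-z_n^+\|^2\big)^{-(\nu+3)/2}.\tag{A.2}$$

Let $N^\pm$ be small fixed disjoint balls around $z^\pm$, and let $B_R^\pm$ be the balls of radius $R/\sqrt n$ around $z_n^\pm$. Then $p(N^+)\to\alpha$ and $p(N^-)\to\beta$, where $\alpha,\beta>0$ and $\alpha+\beta=1$. From (5.3) and (A.2),

$$w\le CK_\star,\qquad\sup_{B_R^+}w\le C_R,\qquad r(B_R^-)\le\frac{C_R}{K_\star},\qquad\lim_{R\to\infty}\limsup_n\,p\big(d>R/\sqrt n\big)=0.\tag{A.3}$$

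Lemma 2(iii) gives $\hat p\le C(r+p)$. Hence $\hat p$ concentrates at $z^\pm$, and its moments of every order below $\nu$ are bounded. It follows that

$$\int g(\hat p-p)=\big(\beta-\hat p(N^-)\big)\big(g(z^+)-g(z^-)\big)+o(1).\tag{A.4}$$

Along a further subsequence, $\hat p(N^-)$ converges and one of the following cases occurs.

*Case 1: $K/K_\star\to0$.* Here $\hat p(B_R^-)\le Kr(B_R^-)\to0$. The domination of $\hat p$ and (A.3) then give $\hat p(N^-)\to0$. Thus $\int g\hat p\to g(z^+)$, and (5.4) holds with $c_\star=\beta$.

*Case 2: $K/K_\star$ has a finite positive limit.* By (A.4), it suffices to prove $\lim\hat p(N^-)<\beta$. Put

$$X=\frac1K\sum_jw(z_j)1_{\{z_j\notin N^-\}},\qquad Y=\frac1K\sum_jw(z_j)1_{\{z_j\in N^-\}}.$$

The contribution of $B_R^+$ to $X$ has mean $p(B_R^+)$ and variance at most $C_R/K$. Letting $n$ and then $R$ tend to infinity gives $X\ge\alpha-o_P(1)$. Consequently,

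$$\hat p(N^-)=\mathbb E\frac Y{X+Y}\le\mathbb E\frac Y{\alpha+Y}+o(1).$$

Choose $R$ with $p(N^-\setminus B_R^-)\le\beta/8$ for large $n$. By (A.3), the probability that no sample hits $B_R^-$ is bounded away from zero. Conditional on this event, the mean of $Y$ is at most $\beta/4$. Therefore $\mathbb P(Y\le\beta/2)\ge c>0$. Since $\mathbb EY\to\beta$, the identity

$$\frac Y{\alpha+Y}=\beta+\alpha(Y-\beta)-\frac{\alpha(Y-\beta)^2}{\alpha+Y}$$

gives $\lim\hat p(N^-)\le\beta-c\alpha\beta^2/4$.

*Case 3: $K/K_\star\to\infty$.* This case uses the usual ratio expansion, with a remainder that is uniform in $n$. Put $\bar g=g-\int gp$, $W=K^{-1}\sum_jw(z_j)$ and $J=K^{-1}\sum_jw(z_j)\bar g(z_j)$. Then

$$\frac JW=J-J(W-1)+\frac JW(W-1)^2,\qquad\mathbb EJ=0,\qquad\mathbb E[J(W-1)]=\frac1K\int\bar gwp .$$

Since $w\le CK_\star$, it holds that $\mathbb EJ^2\le C\delta$ and

$$\mathbb E(W-1)^4\le K^{-3}\mathbb E(w-1)^4+3K^{-2}(\operatorname{Var}w)^2\le C\delta^2 .$$

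Thus $J/W\to0$ in probability. For $2<u<\nu/2$, Jensen's inequality gives $\mathbb E|J/W|^u\le\int|\bar g|^u\hat p\le C$. So $J/W\to0$ in $L^2$. By the Cauchy–Schwarz inequality, the last term of the expansion has mean $o(\delta)$. Hence

$$\frac1\delta\int g(\hat p-p)=-\int\bar g\,\frac{wp}{K_\star}+o(1).$$

The measure $wp/K_\star$ is dominated by $Cp$. By (5.3) and (A.2), it gives mass $O(1/K_\star)$ to $N^+$. By the Cauchy–Schwarz inequality, its mass on $N^-$ is at least $p(B_R^-)^2/(K_\star r(B_R^-))\ge c$ for a large fixed $R$. Along a subsequence, this mass tends to some $a\in(0,\infty)$. Since $\bar g(z^-)\to\alpha(g(z^-)-g(z^+))$, (5.4) holds with $c_\star=\alpha a$. ∎

**Proof of Proposition 2.** The argument resembles the nearest-neighbor view of approximate Bayesian computation [2]. Fix $\eta>0$. The prior mass of $\{\|F-y_n\|\le\eta\}$ is at least some $\epsilon>0$. On $\{\|F-y_n\|\ge2\eta\}$, Lemma 2(ii) therefore gives

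$$\frac{\hat p}{\varphi_{\theta_n}}\le K(1-\epsilon)^{K-1}+\frac2\epsilon e^{-3n\eta^2/2\sigma_n^2}\to0 .$$

By (5.1), the measure $(1+\|z\|^2)\hat p$ concentrates at $z^\circ$ and $Tz^\circ$.

By (5.2), $\hat p/\varphi_{\theta_n}$ is a function of $\ell$ and is thus invariant under $T$. For a small ball $N^\circ$ around $z^\circ$, this gives

$$\hat p(TN^\circ)=\int_{N^\circ}\frac{\varphi_{\theta_n}(Tz)}{\varphi_{\theta_n}(z)}\,\hat p(z)\,dz .$$

The two limiting masses are therefore proportional to $\varphi_\theta$, as in Lemma 3. ∎

### A.4 Step 3: Averaging over the Population

**Proof of Lemma 5.** Choose $c_1>0$ and a Gaussian density $\varphi_*$ with $e^{c_1\|z\|^2}\varphi_\theta\le C\varphi_*$ for all $\theta\in\Theta_0$. Let $\psi$ be the density of $F(z)$ under $\varphi_*$. By Lemma 1, $\psi(F(z))\le C/|\det DF(z)|$, so $\log_+\psi(F(z^\circ))$ is integrable.

Let $\psi^*$ be the centered Hardy–Littlewood maximal function of $\psi$. The set $\{\psi^*>t\}$ has Lebesgue measure at most $C/t$ [14, Chapter I]. Since $\varphi_{\theta_0}\le C\varphi_*$,

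$$\mathbb P\big(\psi^*(F(z^\circ))>t\big)\le\mathbb P\big(\psi(F(z^\circ))>\sqrt t\big)+Ct^{-1/2}.$$

Hence $M=1+\|z^\circ\|^2+\|\varepsilon\|^2+\log_+\psi^*(F(z^\circ))$ is integrable. The lemma is proven with $B=CM$.

*Volumes.* Lemma 1 and the boundedness of $F$ give $\|F(z)-F(z^\circ)\|\le e^{CM}\|z-z^\circ\|$ for all $z$. Thus the set $E_\rho=\{\|F-F(z^\circ)\|\le\rho\}$ contains the ball of radius $e^{-CM}\min\{1,\rho\}$ around $z^\circ$. Together with the definition of $\psi^*$, this yields

$$\int_{E_\rho}\varphi_\theta\ge e^{-CM}\min\{1,\rho\}^3,\qquad\int_{E_\rho}e^{c_1\|z\|^2}\varphi_\theta\le e^{CM}\min\{1,\rho\}^3.\tag{A.5}$$

*The posterior.* Since $\ell\le\exp(CM-cn\|F-F(z^\circ)\|^2)$, integrating (A.5) over the level sets gives

$$\int e^{c_1\|z\|^2}\ell\varphi_\theta\le e^{CM}n^{-3/2}.$$

Conversely, the Gaussian $q_0=\mathcal N(z^\circ,e^{-2CM}n^{-1}I)$ satisfies

$$\log Z\ge\mathbb E_{q_0}\log(\ell\varphi_\theta/q_0)\ge-\tfrac32\log n-C'M .$$

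Therefore $|\log(n^{3/2}Z)|$, $\Delta(q_0)$ and $\log\int e^{c_1\|z\|^2}p$ are at most $CM$. Jensen's inequality bounds the second moment of $p$.

*The $t$ proposal.* Apply the entropy inequality

$$c_1\mathbb E_q\|z\|^2\le\Delta(q)+\log\int e^{c_1\|z\|^2}p$$

to the better of $q,Tq$. Both then have second moment at most $CM$, and (2.3) gives $\Delta(q)\le CM$. Moreover, $\mathbb E_r\|z\|^2\le\frac\nu{\nu-2}\mathbb E_q\|z\|^2$. Splitting at $\|z\|^2=R$ and using Lemma 2(iii) gives

$$\int\|z\|^2\hat p\le R+CM+e^{CM-c_1R/2}.$$

Take $R$ to be a large multiple of $M$.

*The prior proposal.* By (5.2), $\hat p=\varphi_\theta\,\Gamma(\|F-y\|)$, where $\Gamma(\rho)$ is nonincreasing and $\Gamma(\rho)e^{n\rho^2/2\sigma^2}$ is nondecreasing. Put $\rho_0=(1+2\|\varepsilon\|)/\sqrt n$ and $\tilde\Gamma(\rho)=\Gamma(\max\{\rho,\rho_0\})$. Then $\tilde\Gamma\le\Gamma\le e^{CM}\tilde\Gamma$.

For $\rho\ge\rho_0$, the set $\{\|F-y\|\le\rho\}$ lies between $E_{\rho/2}$ and $E_{2\rho}$. By (A.5), the conditional prior mean of $e^{c_1\|z\|^2}$ on this set is at most $e^{CM}$. The function $\tilde\Gamma$ is a nonnegative mixture of indicators of $[0,\rho]$ with $\rho\in[\rho_0,\infty]$. Hence $\int e^{c_1\|z\|^2}\hat p\le e^{CM}$, and Jensen's inequality completes the proof. ∎

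**Proof of Lemma 6.** The difference $\Lambda(m_0,\Omega_0)-\Lambda(m,\Omega)$ is the KL divergence between the two densities of the form $(\varphi+\varphi\circ T)/2$. Distinct Gaussian densities are linearly independent [15]. So the divergence vanishes only if $\varphi_\theta$ equals $\varphi_{\theta_0}$ or $\varphi_{\theta_0}\circ T$. The second case is excluded by (2.2).

The field is $C^1$ by dominated convergence. The variable $\bar H_{\theta_0}(z^\circ)$ is the conditional mean of $H(z^\circ)$ given the unordered pair $\{z^\circ,Tz^\circ\}$. Hence $\mathcal F(s_0)=0$.

Put $I_c=\operatorname{Cov}H(z^\circ)\succ0$ and $I_o=\operatorname{Cov}\bar H_{\theta_0}(z^\circ)$. With respect to the natural parameters of the prior, the derivative of $(s_1,\dots,s_6)$ is $I_c$, and that of $\bar H_\theta$ is the conditional covariance of $H$. The law of total covariance gives

$$D\mathcal F(s_0)=-\operatorname{diag}(I_oI_c^{-1},\,1).$$

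The inner product with matrix $\operatorname{diag}(I_c^{-1},1)$ therefore has the required property if $I_o\succ0$.

If $I_o$ were singular, a nonzero polynomial $P$ would satisfy $P\varphi_{\theta_0}+(P\varphi_{\theta_0})\circ T=0$. Then $(\varphi_{\theta_0}\circ T)/\varphi_{\theta_0}$ would be rational. By (2.2), it is the exponential of a nonconstant polynomial, which is a contradiction. ∎

**Proof of Proposition 3.** The following form of the weak law is used. If $|Y_n(z^\circ,\varepsilon)|$ is bounded by a fixed integrable function, then the average of $N_n\to\infty$ independent copies differs from $\mathbb EY_n$ by $o_P(1)$. The $Y_n$ below are suprema or infima of Borel functions over Borel constraint sets, and are thus universally measurable. They are dominated by Lemma 5 and by $\|F-y\|^2\le C(1+\|\varepsilon\|^2)$.

For almost every $(z^\circ,\varepsilon)$, any choice of $\theta_n\in\Theta_0$ has a subsequence that is regular. Steps 1 and 2 therefore apply to nearly extremal choices of $\theta_n$ and $q_n$.

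(i) By Lemma 3, $\sup_\theta\|\int Sp-(\bar H_\theta(z^\circ),v)\|\to0$ pointwise, and hence in mean. The weak law, the uniform law of large numbers for $\bar H_\theta$, and $\bar v\to\sigma_0^2$ give $\mathcal F_{N,n}\to\mathcal F$.

In the same way, the last term of (2.1) converges uniformly to $\Lambda+\frac32\log\sigma^2+\text{const}$. The term with the factor $n$ thus forces $\sigma^2_{\rm ML}\to\sigma_0^2$. Comparing $\theta_{\rm ML}$ with $(m_0,\Omega_0,\sigma_{\rm ML}^2)$ and using Lemma 6 gives $\theta_{\rm ML}\to\theta_0$.

(ii) Take $Y_n=\sup_{\theta,q}\|\int S(\hat p-p)\|$. It tends to zero pointwise by Proposition 1 or Proposition 2.

(iii) Let $Y_{n,\rho}$ be the infimum of $\int G_{\theta_0}(\hat p-p)$ over $\|s-s_0\|\le\rho$ and all permitted $q$. As $\rho\downarrow0$, the functions $Y_\rho=\liminf_nY_{n,\rho}$ increase to a limit $Y_0$. By a diagonal choice, $Y_0$ is the limit of these integrals along a regular sequence with $\theta_n\to\theta_0$.

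Since $\delta$ is bounded below, Proposition 1 shows that $Y_0$ is a positive multiple of $|G_{\theta_0}(z^\circ)-G_{\theta_0}(Tz^\circ)|$. For both choices of $G$, the difference is a nonzero polynomial in $z^\circ$. Hence $Y_0>0$ almost surely. By monotone convergence, $\mathbb EY_\rho>0$ for some $\rho>0$. Fatou's lemma gives $\liminf_n\mathbb EY_{n,\rho}>0$, and the weak law proves (iii). ∎

### A.5 Step 4: Escape and Capture

**Proof of Lemma 7.** On $\mathcal B$, the encoder outputs are bounded by Lemma 5. Since $\nu>4$, the proposals have bounded fourth moments, as does the prior. By $\hat p\le Kr$, both $D_k$ and the conditional second moment of $\xi_k$ are bounded when $s^{(k-1)}\in\mathcal B$. Let $1_k$ be the indicator of this event.

(i) The martingale $\sum_k\gamma_k1_k\xi_k$ converges almost surely. If the iterates eventually stayed in $\mathcal B$, the linear functional of $s^{(k)}$ would tend to infinity, which is impossible.

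(ii) The argument follows [12, Lemma 10]. Put $V_k=\|s^{(k)}-s^*\|^2$ and

$$R_k=\sum_{j>k}1_j\Big(2\gamma_j\langle s^{(j-1)}-s^*,\xi_j\rangle+\gamma_j^2\|D_j+\xi_j\|^2\Big).$$

The series converges almost surely, so $R_k\to0$. If $1_k=1$, Young's inequality gives, for $u_k=V_k+R_k$,

$$u_k\le(1-a\gamma_k)u_{k-1}+a\gamma_k\big(b^2/a^2+R_{k-1}\big).$$

Suppose that $V_{k_0}\le\rho^2/4$ and that $|R_k|\le\rho^2/4$ for all $k\ge k_0$. By induction, $u_k\le\rho^2/2$ and $s^{(k)}\in\mathcal B$ for $k\ge k_0$. Since $\sum\gamma_k=\infty$, the recursion yields $\limsup_kV_k\le b^2/a^2$.

On the stated event, such a $k_0$ exists almost surely. By Doob's and Markov's inequalities, $\sup_k|R_k|\to0$ in probability as $\sum\gamma_k^2\to0$. Taking $k_0=0$ gives the last assertion. ∎

### A.6 Proofs of Theorems 1–4

By Lemma 6, there are $a\in(0,1]$ and $\rho>0$ such that $\langle u,D\mathcal F(s)u\rangle\le-3a\|u\|^2$ on a ball $\mathcal B_0$ of radius $2\rho$ around $s_0$, contained in the interior of $\mathcal M^{-1}(\Theta_0)$. Let $\mathcal U$ correspond to the ball of radius $\rho/4$ around $s_0$.

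**Proof of Theorem 1.** *The exact field.* Let $\mathcal F_N$ and $\Lambda_N$ be the empirical versions of $\mathcal F$ and $\Lambda$ for $z_1^\circ,\dots,z_N^\circ$. By the uniform strong law, they converge almost surely in $C^1$ on $\Theta_0$. Hence the following holds for large $N$:

- On $\mathcal B_0$, $\langle u,D\mathcal F_Nu\rangle\le-2a\|u\|^2$.
- Every maximizer $\theta_*$ of $\Lambda_N$ in $\Theta_0$ with $\sigma^2=\sigma_0^2$ lies within $\rho/8$ of $s_0$.
- Every such maximizer satisfies $G_{\theta_*}(z_1^\circ)\ne G_{\theta_*}(Tz_1^\circ)$, since this holds almost surely at $\theta_0$.

Fix such an $N$. Almost surely, all $z_i^\circ$ are regular, $y_i\to F(z_i^\circ)$ and $v_i\to\sigma_0^2$.

The derivative of $\int S_ip_i$ with respect to the natural parameters of the prior is $\operatorname{Cov}_{p_i}(S_i,H)$. Its derivative with respect to $\sigma^2$ is $\operatorname{Cov}_{p_i}(S_i,n\|F-y_i\|^2)/(2\sigma^4)$. Lemma 3, including the independence assertion, therefore gives $\mathcal F_{N,n}\to\mathcal F_N$ in $C^1(\mathcal B_0)$.

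By Lemma 3 and (2.1), every limit point of $\theta_{\rm ML}$ is one of the $\theta_*$. For large $n$, the point $s_{\rm ML}=\mathcal M^{-1}(\theta_{\rm ML})$ is thus within $\rho/4$ of $s_0$. It is an interior maximizer, so Fisher's identity gives $\mathcal F_{N,n}(s_{\rm ML})=0$. Consequently, on $\mathcal B_0$,

$$\langle s-s_{\rm ML},\mathcal F_{N,n}(s)\rangle\le-a\|s-s_{\rm ML}\|^2,\qquad\|\mathcal F_{N,n}(s)\|\le C\|s-s_{\rm ML}\|.\tag{A.6}$$

*The bias.* There are $c,C,\rho'>0$ such that, for large $n$, all $K$ and all permitted outputs,

$$\|b_k\|\le C\delta\ \text{ on }\mathcal B_0,\qquad G_{\theta_{\rm ML}}[b_k]\ge c\delta\ \text{ for }\|s-s_{\rm ML}\|\le\rho'.\tag{A.7}$$

Indeed, a failure of the first bound gives a regular sequence that contradicts (5.4). A failure of the second gives $n\to\infty$, sample sizes, outputs and parameters with $\|s-s_{\rm ML}\|\to0$ and $\limsup G_{\theta_{\rm ML}}[b_k]/\delta\le0$. Along a subsequence, $\theta_{\rm ML}\to\theta_*$. Applying Proposition 1 to each of the $N$ individuals then gives the contradiction

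$$\frac{G_{\theta_{\rm ML}}[b_k]}\delta\ \to\ \frac1N\sum_ic_{\star,i}\,\big|G_{\theta_*}(z_i^\circ)-G_{\theta_*}(Tz_i^\circ)\big|>0 .$$

*The iterates.* By (A.6) and (A.7), $G_{\theta_{\rm ML}}[D_k]\ge c\delta/2$ on a ball of radius $c'\delta$ around $s_{\rm ML}$. Lemma 7(i) proves (i). For (ii), apply Lemma 7(ii) with center $s_{\rm ML}$, radius $\rho$ and $b=C\delta$. The condition $b\le a\rho/4$ holds once $K/K_\star$ is large enough. ∎

**Proof of Theorems 2 and 3.** Proposition 3(i) gives the consistency of $\theta_{\rm ML}$.

Let $K/K_\star$ be bounded. Shrink the ball of Proposition 3(iii) until $|G_{\theta_0}[\mathcal F]|\le c/4$ on it. With probability tending to one, $G_{\theta_0}[D_k]\ge c/2$ there. Lemma 7(i) proves Theorem 2(i).

In the settings of Theorem 2(ii) and Theorem 3, Proposition 3 gives $D_k=\mathcal F(s^{(k-1)})+o_P(1)$ uniformly on $\mathcal B_0$. For every fixed small $b>0$, Lemma 7(ii) therefore applies with center $s_0$ and radius $\rho$, with probability tending to one. ∎

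**Proof of Theorem 4.** Let $B^\pm$ be the balls of radius $n^{-1/2}\log n$ around the modes $z_n^\pm$, where $z_n^+$ is the mode nearer to $\mu$. In both parts, $\Delta(q)=O(\log n)$. By Lemma 4, $q$ and $r$ concentrate at $z_n^+$ with their second moments. Lemma 2(iii) and (5.3) give

$$\hat p\le C(r+n^Cp),\qquad\int_{(B^+\cup B^-)^c}(1+\|z\|^2)\,p\le e^{-c\log^2n}.\tag{A.8}$$

(i) Lemma 4 gives $\|L\|\le n^{-1/2+o(1)}$ and $\det L\ge n^{-3/2-\lambda-o(1)}$. On $B^-$, it holds that $r\le C\|L\|^{\nu+3}/\det L$. Hence

$$r(B^-)\le n^{\lambda-(\nu+3)/2+o(1)}.$$

The projection of $r$ on the line through the two modes is a univariate $t_\nu$ distribution with scale at most $\|L\|$. Its density near the second mode is at most $C\|L\|^\nu$. Hence also

$$r(B^-)\le n^{-(\nu+1)/2+o(1)}.$$

Together, these bounds give $\hat p(B^-)\le Kr(B^-)\le n^{\kappa-\kappa(\lambda)+o(1)}\to0$. By (A.8), $\hat p$ concentrates at $z_n^+$ with its second moments, just as $q$ does. This proves the first assertion. By Lemma 3, the posterior mean converges to a point strictly between $z^\circ$ and $Tz^\circ$, which proves the second.

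(ii) It suffices to treat $\lambda\le1$. Take the Gaussian of Lemma 4(ii), with its long axis passing through both modes. On $B^+\cup B^-$,

$$\|L^{-1}(z-\mu)\|^2\le Cn+n^\lambda\log^2n\le n^{1+o(1)}.$$

Since $\det L=n^{-3/2-\lambda}$ and $p\le Cn^{3/2}$, it follows that $w\le n^{\kappa(\lambda)+o(1)}=o(K)$ there. By Lemma 2(i), $\hat p\ge(1-o(1))p$ on a set whose posterior mass tends to one. Hence $\hat p-p\to0$ in total variation. By (A.8), second moments outside a fixed large ball vanish, so $\int S_i(\hat p-p)\to0$. ∎
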